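# Loss Trajectories as a Lever: When Upsampling Reproduces the Sharpness Flow of SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a rule for upsampling hard examples give gradient descent (GD) the implicit bias of sharpness-aware minimization (SAM)? We study full-batch GD in which each step upweights the examples whose loss fell least in the previous step. The model may be any smooth network. We assume a nondegenerate manifold of minimizers on which each example's loss is constant but the per-example gradients do not all vanish.

As the learning rate $\eta$ tends to zero, iterates started near this manifold move along it by steepest descent on the top eigenvalue of the gradient covariance. For calibrated likelihood models, this is the flow known to describe full-batch SAM. After a fixed rescaling of the loss changes, the same holds for multi-head linear attention on nondegenerate data with nonzero residuals. The upsampling can be arbitrarily mild, and with $O(\log(1/\eta))$ random redraws of the weights no eigengap is needed.

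When the flow changes a quadratic conserved quantity, every equally mild schedule confined to a bounded region needs the same order of steps, and one-shot upsampling fails. In a sparse regression example, the rule generalizes where gradient flow fails under every curriculum. Finally, averaging the loss changes over a longer window gives damped natural gradient flow, as long as the required weights stay within budget.

## 1 Introduction

SAM (Foret et al., 2021) often finds solutions that generalize better than those of standard optimizers, but it needs two gradients per step. Gangavarapu et al. (2026) proposed to obtain its benefits through the data. They cluster examples by their loss trajectories and duplicate the cluster that is learned slowly, which improves fine-tuned language models. Their theory shows, under an ansatz for linear attention, that SAM makes feature learning times more uniform. The link between upsampling and SAM is empirical.

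This leaves two questions: *can upsampling based on loss trajectories make a cheap optimizer select the same solution as SAM? If so, what must the data and the schedule provide?*

We answer both for the late phase of full-batch training with a small learning rate. In this phase SAM drifts along the manifold of minimizers and reduces the top Hessian eigenvalue (Wen et al., 2023). Our starting point is that loss trajectories contain curvature information. Recording per-example loss changes multiplies the last step by a Jacobian, and training with those changes as weights multiplies by its transpose. Upsampling hard examples therefore runs a power iteration.

Our results are as follows.

1. **Equivalence.** Near a nondegenerate manifold of minimizers with constant per-example losses, the upsampled iterates follow the sharpness flow of the gradient covariance, provided this covariance is nonzero (Theorem 4.1). When it equals the Hessian, this is SAM's flow. The theorem continues through eigenvalue crossings.
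2. **Generalization.** For a diagonal network with uncentered Gaussian inputs and repeated noisy labels, the rule learns a $k$-sparse target from $O(k\log d)$ inputs. Gradient flow from the same initialization fails under every weight schedule, even with a small constant times $d$ inputs (Theorem 4.3).
3. **Limits.** If the flow changes a quadratic conserved quantity, reproducing it within a bounded region and a fixed weight budget takes $\Omega(\eta^{-2})$ steps and $\Omega(\eta^{-1})$ changes of weights. If every example is fitted exactly, bounded weights produce no sustained drift (Theorem 4.4).
4. **Simplicity bias.** With a longer memory and a sufficient weight budget, the rule gives damped natural gradient flow. Where covariance and Hessian agree, the entropy of the local learning times can be brought arbitrarily close to its maximum (Section 5).

## 2 Related work

**Sharpness Reduction.** Bartlett et al. (2023) and Wen et al. (2023) showed that SAM oscillates along the sharpest direction and drifts toward flatter minima. Arora et al. (2022) found a similar implicit power iteration in normalized GD. These analyses assume a gap below the top eigenvalue. Cohen et al. (2025) treat multiple top eigenvalues at the edge of stability by a heuristic averaging argument.

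Label noise (Li et al., 2022) and anticorrelated noise (Orvieto et al., 2022) reduce the trace of the Hessian. The two-step expansion behind our drift is the one Smith et al. (2021) used for sampling without replacement. Here the alternation of the weights is not imposed. We prove, through an energy inequality, that it arises from the feedback.

**Reweighting and SAM.** Nguyen et al. (2024) showed, in a convolutional model with two features, that amplifying the slow feature matches the normalized gradient of one SAM step. Baek et al. (2024) read part of the SAM gradient as a reweighting. Du et al. (2022) replace SAM with a penalty built from past outputs.

On the negative side, Zhai et al. (2023) proved that convergent reweighting schemes do not change the solutions of linear and very wide interpolating models. *Lost in Discretization* (arXiv:2612.47272) studies which conservation laws survive gradient steps, and includes local reachability results for weighted gradient flow. We know of no earlier theorem in which a rule based only on loss values reproduces SAM's limiting trajectory.

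**Simplicity Bias.** Gangavarapu et al. (2026) measure simplicity bias by the entropy of normalized learning times, and we use their measure. Moon et al. (2026) show that SAM can favor minor features in diagonal networks. Our Section 5 builds on two known ideas. Liu et al. (2023) balance tasks using observed loss decreases, and Wu et al. (2024) relate empirical Fisher preconditioning to equal per-example loss decreases.

## 3 Preliminaries

**Data Model.** The training distribution puts mass $p_i>0$ on examples $i=1,\dots,n$, with smooth losses $\ell_i:\mathbb R^D\to\mathbb R$. Let $L=\sum_i p_i\ell_i$. Fix scales $\tau_i>0$, with default $\tau_i=1$, and define the centered loss vector $h$ and its Jacobian:

$$h_i=\sqrt{p_i/\tau_i}\,(\ell_i-L),\qquad G=Dh,\qquad F=G^\top G,\qquad \lambda=\lambda_{\max}(F).$$

For $\tau_i=1$, the matrix $F$ is the covariance of the per-example gradients.

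**Upsampling.** Fix a budget $\delta>0$. A vector $z\in\mathbb R^n$ with $|z|\le1$ defines weights

$$w_i=1+\delta\Big(\hat z_i-\sum_jp_j\hat z_j\Big),\qquad \hat z_i=\frac{z_i}{\sqrt{p_i\tau_i}}.$$

They satisfy $\sum_ip_iw_i=1$. If $\delta\le\frac16\min_i\sqrt{p_i\tau_i}$, they lie in $[2/3,4/3]$, so no weight exceeds twice another. GD on the distribution $(p_iw_i)$ reads

$$\theta_{t+1}=\theta_t-\eta d_t,\qquad d_t=\sum_ip_iw_{t,i}\nabla\ell_i(\theta_t)=\nabla L(\theta_t)+\delta\,G(\theta_t)^\top z_t.\tag{1}$$

**Assumption 3.1 (Manifold of minimizers).** $\Gamma$ is a smooth embedded manifold of local minimizers of $L$, with common value $L_*$. At each point of $\Gamma$, the kernel of $\nabla^2L$ is the tangent space. Every $\ell_i$ is constant on $\Gamma$.

The last condition holds when all points of $\Gamma$ make the same predictions on the training inputs. They may differ on other inputs.

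**The Sharpness Flow.** Write $\varphi_z=|G^\top z|^2$, so that $\lambda=\max_{|z|=1}\varphi_z$. Let $P(\theta)$ be the orthogonal projection onto the tangent space of $\Gamma$. The sharpness flow is

$$\dot\zeta\in-P(\zeta)\,\operatorname{conv}\{\nabla\varphi_z(\zeta):\ |z|=1,\ \varphi_z(\zeta)=\lambda(\zeta)\},\qquad \zeta(s)\in\Gamma.\tag{2}$$

The right side is upper semicontinuous with compact convex values, so local solutions exist (Aubin and Cellina, 1984). Inequality (9) below shows that they are unique. When the top eigenvalue is simple, (2) is $\dot\zeta=-P\nabla\lambda$.

Suppose that $F=\nabla^2L$ on $\Gamma$. Wen et al. (2023) prove that full-batch SAM with radius $\rho$ then tracks $\zeta(\eta\rho^2t/2)$. Their theorem assumes an eigengap, a nondegeneracy condition on the iterates, and small $\eta\log(1/\rho)$ and $\rho/\eta$. We use it only to identify (2) as SAM's flow.

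**Multi-Head Linear Self-attention.** In the model of Zhang et al. (2025), which Gangavarapu et al. (2026) also use, a prompt enters through $Z=\frac1N\sum_{j\le N}y_jx_jx_q^\top\in\mathbb R^{d\times d}$. With $H$ rank-one heads, the prediction is

$$\langle A(\theta),Z\rangle,\qquad A(\theta)=\sum_{a=1}^Hv_ak_aq_a^\top.$$

**Lemma 3.2 (When $F$ is the Hessian).** In both cases below, Assumption 3.1 holds, and $F=\nabla^2L\neq0$ on $\Gamma$.

- **(a) Calibrated likelihoods.** The labels form a finite set, $\ell_i=-\log p_\theta(y_i\mid x_i)$ with $p_\theta$ smooth and positive, and $\tau_i=1$. The set $\Gamma$ consists of the parameters that reproduce the training conditional distribution at every training input. The map from $\theta$ to these conditionals has constant positive rank near $\Gamma$.
- **(b) Linear attention.** $H\ge d$ and $\ell_i=\frac12(\langle A(\theta),Z_i\rangle-y_i)^2$. The $Z_i$ span $\mathbb R^{d\times d}$, the least-squares solution $\hat A$ is invertible, and all its residuals are nonzero. Here $\Gamma=\{A(\theta)=\hat A\}$, and $\tau_i$ is twice the converged loss of example $i$.

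The proof is in Appendix B.

## 4 Analyzing Loss-Trajectory Upsampling

We first define the rule and find its limiting dynamics. We then give a consequence for generalization and compare the rule with all other schedules.

### 4.1 The Upsampling Rule

Set

$$z_{t+1}=\frac{h(\theta_{t+1})-h(\theta_t)}{|h(\theta_{t+1})-h(\theta_t)|},\tag{3}$$

and take $z_{t+1}=-z_t$ if the denominator vanishes. For $\tau_i=1$, this says

$$w_i=1+\delta\cdot\frac{\text{last loss change of example }i\ -\ \text{mean change}}{\text{standard deviation of the changes}}.$$

The rule uses one gradient per step and stores one number per example. The losses come from the forward pass.

For a short previous step $\Delta$ with $F\Delta\ne0$, the weighted gradient is approximately $\nabla L+\delta F\Delta/\sqrt{\Delta^\top F\Delta}$. SAM's gradient is approximately $\nabla L+\rho\,\nabla^2L\,\nabla L/|\nabla L|$. Both add a normalized curvature term.

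### 4.2 Upsampling Follows the Sharpness Flow

**Theorem 4.1 (Limiting dynamics).** Let Assumption 3.1 hold and fix $\delta>0$. Let $\zeta:[0,S]\to\Gamma$ solve (2), with $\lambda(\zeta(s))>0$ throughout. Suppose that $\theta_0\to\zeta(0)$ and $L(\theta_0)-L_*=O(\eta)$ as $\eta\to0$.

Run (1) and (3), except that $z_t$ is drawn uniformly from the unit sphere whenever $t\ge0$ is a multiple of $\lfloor\eta^{-2}/\log(1/\eta)\rfloor$. Then

$$\max_{t\le 4S/(\eta\delta)^2}\ \Big|\theta_t-\zeta\Big(\frac{\eta^2\delta^2t}{4}\Big)\Big|\longrightarrow0\qquad\text{in probability as }\eta\to0.$$

If the top eigenvalue of $F$ is simple along $\zeta$, only the draw at $t=0$ is needed.

The proof is in Appendix A. The initial condition is easy to meet. If ordinary gradient flow converges to $\zeta(0)$, a *warm-up* of $\lceil\eta^{-3/2}\rceil$ unweighted steps produces a suitable $\theta_0$ (Appendix C).

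> **Remark.** In the settings of Lemma 3.2, upsampling and SAM trace the same limiting curve wherever the theorem of Wen et al. applies. At corresponding points they have the same parameters, and hence the same predictions on every test input. Their clocks formally agree when $\rho^2=\eta\delta^2/2$.

The same mechanism operates when we split the data into two clusters and duplicate one. Let $n$ be even and $p_i=1/n$. For a balanced sign vector $\chi$, put $u_\chi=\frac1n\sum_i\chi_i\nabla\ell_i$. Call $\chi$ *stable* at $\theta$ if $(\nabla\ell_i-\nabla\ell_j)\cdot u_\chi>0$ whenever $\chi_i=1$ and $\chi_j=-1$.

**Proposition 4.2 (Duplicating the harder half).** Let Assumption 3.1 and the initial condition of Theorem 4.1 hold. Suppose that $\dot\zeta=-P\nabla|u_\chi|^2$ on $[0,S]$, with $\chi$ stable along $\zeta$. At the first step, duplicate $\{i:\chi_i=1\}$. At each later step, duplicate the half of the examples with the largest last loss change. Then $\theta_t-\zeta(\eta^2t/36)\to0$ as $\eta\to0$, uniformly over $t\le36S/\eta^2$.

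### 4.3 A Provable Gain in Generalization

Consider the diagonal network $f_\theta(x)=\beta(\theta)\cdot x$, where $\beta(\theta)=(\theta^+)^2-(\theta^-)^2$ coordinatewise. Draw $M$ inputs from $\mathcal N(\mu\mathbf 1,I_d)$, with $\mu\ge30$. Fix a $k$-sparse unit vector $\beta_*$. Each input appears twice, with labels $\beta_*\cdot x\pm1$, and the loss is half the squared error. The excess test loss is $\frac12\mathbb E[((\beta-\beta_*)\cdot x)^2]$.

**Theorem 4.3 (Sparse recovery).** There are absolute constants $c,C>0$ such that, for $Ck\log d\le M\le d/C$, the following hold with probability at least $1-Ce^{-cM}$ over the inputs. Initialize $\theta^+=\theta^-=\mathbf 1$.

1. Gradient flow has excess test loss above $1/8$ at all times, under every locally bounded weight schedule.
2. For every $\delta,\varepsilon>0$ there is an $S$ with the following property. The warm-up, followed by $\lfloor4S/(\eta\delta)^2\rfloor$ steps of the rule in Theorem 4.1, has excess test loss below $\varepsilon$ with probability tending to one as $\eta\to0$.

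The proof is in Appendix B. It follows the approach of Li et al. (2022), who proved sparse recovery for the trace flow induced by label noise.

### 4.4 Limits of Every Schedule

Let $\Omega$ be symmetric with $\|\Omega\|\le1$, and suppose that $\Omega\theta\cdot\nabla\ell_i(\theta)=0$ for all $i$ and $\theta$. Then $\mathcal I(\theta)=\theta^\top\Omega\theta$ is conserved by every weighted gradient flow. In attention, $\mathcal I=\sum_a(|k_a|^2-|q_a|^2)$ is an example. Finite steps break such laws (Kunin et al., 2021), but only at a limited rate.

**Theorem 4.4 (Limits of upsampling).** For (a) and (b), suppose that the iterates stay in a convex set on which $0\le\ell_i\le\bar\ell$, $\|\nabla^2\ell_i\|\le B$ and $\lambda\le\bar\lambda$. Let $\eta B<1$.

- **(a)** Every schedule with $|z_t|\le1$, however it is chosen, satisfies
$$|\mathcal I(\theta_T)-\mathcal I(\theta_0)|\le\frac{\eta^2\delta^2\bar\lambda T+2\eta\bar\ell}{1-\eta B}.$$
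- **(b)** Suppose the weights are nonnegative, have mean one, and are constant on each of $m$ stages. Then $|\mathcal I(\theta_T)-\mathcal I(\theta_0)|\le2m\eta\bar\ell$, for every $T$ and every upsampling ratio.
- **(c)** Let Assumption 3.1 hold, and suppose that each $\ell_i$ is locally minimized on $\Gamma$. Let all weights lie in $[1/R,R]$. For small $\eta$ and $\theta_0$ near a given point of $\Gamma$, the total path length is at most $C\operatorname{dist}(\theta_0,\Gamma)$. The constant $C$ does not depend on $\eta$ or the schedule.

Appendix C proves this theorem. It also shows that, along (2),

$$\frac{d}{ds}\mathcal I(\zeta)\in\operatorname{conv}\{4\lambda\,e^\top\Omega e:\ e\text{ is a unit top eigenvector of }F\}.\tag{4}$$

This rate can be as large as possible in linear attention. Multiplying the keys by $c$ and the queries by $1/c$ preserves $\Gamma$. As $c\to\infty$, the query block dominates $G$, so $e^\top\Omega e\to-1$.

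Suppose that the flow changes $\mathcal I$. By (a), approaching its endpoint takes at least a constant times $(\eta\delta)^{-2}$ steps, which is the order attained in Theorem 4.1. By (b), the number of stages must be at least a constant times $1/\eta$, so one-shot upsampling cannot do it. Part (c) shows why the equivalence needs nonzero per-example gradients.

## 5 Longer Trajectories Reduce Simplicity Bias

Rule (3) remembers one step. We now take an exponential average of the loss changes, with gain $\alpha>0$ and forgetting rate $\gamma>0$:

$$z_{t+1}=\Pi\Big((1-\gamma)z_t+\frac{\gamma\alpha}{\eta\delta}\big(h(\theta_{t+1})-h(\theta_t)\big)\Big),\qquad z_0=0.\tag{5}$$

Here $\Pi$ projects onto the unit ball. The next result needs no manifold assumption.

**Theorem 5.1 (Damped natural gradient).** Let $\vartheta$ solve

$$\dot\vartheta=-(I+\alpha F(\vartheta))^{-1}\nabla L(\vartheta),\qquad\vartheta(0)=\theta_0,\tag{6}$$

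on $[0,S]$. Suppose that $\gamma(1+\alpha\lambda)<1$ and $\alpha|G\dot\vartheta|<\delta$ along this curve. Then the iterates of (1) and (5) satisfy $\max_{t\le S/\eta}|\theta_t-\vartheta(\eta t)|=O(\eta)$.

The first condition holds for a long enough memory, and the second holds close enough to a minimizer.

**Corollary 5.2 (More uniform learning times).** Linearize (6) at a minimizer where $F=\nabla^2L$. Let $\lambda_1,\dots,\lambda_m$ be the nonzero Hessian eigenvalues, and suppose they are not all equal. The relaxation time of mode $j$ is $t_j=1/\lambda_j+\alpha$. The entropy of $(t_j/\sum_it_i)_j$ increases strictly with $\alpha$, from its value under gradient flow toward the maximum $\log m$.

Both proofs are in Appendix D. As in the SAM dynamics of Gangavarapu et al. (2026), every mode is slowed, and the easy modes are slowed most in relative terms.

## 6 Conclusion

Near a nondegenerate manifold of minimizers with irreducible loss, upsampling by the latest loss change makes small-step GD follow a sharpness flow. For calibrated models, and for linear attention after rescaling, it is the flow of SAM. A longer memory gives natural gradient preconditioning.

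These results are asymptotic and concern full-batch GD. They do not cover minibatches, AdamW or Muon, and they do not explain the gains observed with one-shot upsampling. In the attention setting of Lemma 3.2(b), the flow changes the parameters but not the predictor. Test performance can change only when the training data leave the predictor undetermined, as in Theorem 4.3.

## A Proofs of Theorem 4.1 and Proposition 4.2

Write $r(\theta)=\operatorname{dist}(\theta,\Gamma)$. By Assumption 3.1, the curve $\zeta([0,S])$ has a compact neighborhood $\mathcal N$ on which the nearest-point projection $\pi$ onto $\Gamma$ is smooth, $L-L_*\asymp r^2$, and $|\nabla L|\asymp r$. For Theorem 4.1, we also arrange that $0<\lambda_-\le\lambda\le\lambda_+$ on $\mathcal N$.

All estimates are made up to the first exit from a smaller neighborhood of the curve. Steps have length $O(\eta)$, so the next two iterates remain in $\mathcal N$. We show at the end that no exit occurs. Constants may depend on the losses, $\delta$, $S$ and $\mathcal N$, but not on $\eta$.

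We use the notation

$$g_t=\nabla L(\theta_t),\qquad G_t=G(\theta_t),\qquad y_t=\pi(\theta_t),\qquad r_t=r(\theta_t),$$

$$\nu_t=\frac{|h(\theta_{t+1})-h(\theta_t)|}{\eta},\qquad \omega_t=|d_t+d_{t+1}|+|z_t+z_{t+1}|.$$

The bounded quantity $\omega_t$ measures how far two consecutive steps are from cancelling.

### A.1 An Energy Inequality

**Lemma A.1.** Put $c_t=z_t\cdot D^2h(\theta_t)[d_t,d_t]$ and

$$E_t=\frac{L(\theta_t)-L_*}{\eta}-\frac{|d_t|^2}{4}+\frac{\eta\delta}{4}c_t.$$

Suppose that $|z_t|=1$, and that $z_{t+1}$ is given by (3) or equals $-z_t$. Then

$$E_{t+1}-E_t\le-\frac18|d_t+d_{t+1}|^2-\frac{\delta\nu_t}{4}|z_t+z_{t+1}|^2+C\eta^2.$$

*Proof.* The trapezoid rule and (1) give

$$\begin{aligned}\frac{L(\theta_{t+1})-L(\theta_t)}{\eta}&=-\tfrac12d_t\cdot(g_t+g_{t+1})+O(\eta^2)\\&=-\tfrac12d_t\cdot(d_t+d_{t+1})+\tfrac\delta2\big(z_t\cdot G_td_t+z_{t+1}\cdot G_{t+1}d_t\big)+O(\eta^2).\end{aligned}$$

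The first term equals $-\frac14|d_t+d_{t+1}|^2+\frac14(|d_{t+1}|^2-|d_t|^2)$.

For the second term, let $\bar G=(G_t+G_{t+1})/2$. Since $(G_{t+1}-G_t)d_t=-\eta D^2h(\theta_t)[d_t,d_t]+O(\eta^2)$, the expression in parentheses equals

$$(z_t+z_{t+1})\cdot\bar Gd_t+\tfrac\eta2(z_t-z_{t+1})\cdot D^2h(\theta_t)[d_t,d_t]+O(\eta^2).$$

Under (3), the trapezoid rule for $h$ gives $\bar Gd_t=-\nu_tz_{t+1}+O(\eta^2)$. Both $z_t$ and $z_{t+1}$ are unit vectors, so

$$(z_t+z_{t+1})\cdot\bar Gd_t=-\tfrac{\nu_t}2|z_t+z_{t+1}|^2+O(\eta^2).$$

This also holds trivially when $z_{t+1}=-z_t$. Finally,

$$z_{t+1}\cdot D^2h(\theta_t)[d_t,d_t]=c_{t+1}+O(|d_t+d_{t+1}|+\eta).$$

Combining these identities yields

$$E_{t+1}-E_t=-\tfrac14|d_t+d_{t+1}|^2-\tfrac{\delta\nu_t}4|z_t+z_{t+1}|^2+O(\eta|d_t+d_{t+1}|+\eta^2).$$

Young's inequality completes the proof. ∎

### A.2 The Drift over Two Steps

**Lemma A.2.** For any unit vectors $z_t$ and $z_{t+1}$,

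$$y_{t+2}-y_t=-\frac{\eta^2\delta^2}{2}P(y_t)\nabla\varphi_{z_t}(y_t)+O(\eta\omega_t^2+\eta^3).$$

*Proof.* By (1),

$$d_t+d_{t+1}=g_t+g_{t+1}+\delta G_t^\top(z_t+z_{t+1})+\delta(G_{t+1}-G_t)^\top z_{t+1}.\tag{7}$$

Since $g_{t+1}=g_t+O(\eta)$, this gives $r_t\le C|g_t|\le C(\omega_t+\eta)$.

Write $P=P(y_t)$. We have $D\pi(\theta_t)=P+O(r_t)$ and $\theta_{t+2}-\theta_t=-\eta(d_t+d_{t+1})$. Hence

$$y_{t+2}-y_t=-\eta P(d_t+d_{t+1})+O(\eta r_t\omega_t+\eta^2\omega_t^2).$$

Now apply $P$ to (7). Expanding $\nabla L$ about $y_t$ and using $P\nabla^2L(y_t)=0$ gives $P(g_t+g_{t+1})=O(r_t^2+\eta^2)$. Because $h$ is constant on $\Gamma$, we have $PG(y_t)^\top=0$. Thus $PG_t^\top(z_t+z_{t+1})=O(r_t\omega_t)$.

For the last term, use $z_{t+1}=-z_t+O(\omega_t)$ and $d_t=\delta\nabla(z_t\cdot h)(y_t)+O(r_t)$. Since $\varphi_z=|\nabla(z\cdot h)|^2$,

$$\begin{aligned}(G_{t+1}-G_t)^\top z_{t+1}&=-\eta\nabla^2(z_{t+1}\cdot h)(\theta_t)\,d_t+O(\eta^2)\\&=\tfrac{\eta\delta}2\nabla\varphi_{z_t}(y_t)+O\big(\eta(\omega_t+r_t+\eta)\big).\end{aligned}$$

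Substituting $r_t\le C(\omega_t+\eta)$ in all error terms proves the lemma. ∎

### A.3 Proof of Theorem 4.1

Let $J=\log(1/\eta)$. The drawing times divide the run into $O(J)$ blocks. Fix a small $\varepsilon<\lambda_-/4$.

**Step 1: The iterates stay near $\Gamma$.** We have $E_0=O(1)$ and $E_t\ge-C$. A redraw changes $E$ by $O(1)$ compared with rule (3), because it leaves $\theta$ unchanged. Summing Lemma A.1 over $O(\eta^{-2})$ steps gives

$$r_t\le C\sqrt{\eta J},\qquad\sum_t\Big(|d_t+d_{t+1}|^2+\nu_t|z_t+z_{t+1}|^2\Big)\le CJ.\tag{8}$$

**Step 2: The weights find the top of the spectrum.** Consider a block starting at time $t_0$. Put $K_0=G_{t_0}G_{t_0}^\top$, whose top eigenvalue is $\lambda(\theta_{t_0})$. By (1) and (8),

$$h(\theta_{t+1})-h(\theta_t)=-\eta\delta(K_0z_t+\psi_t),\qquad|\psi_t|\le C\big(|\theta_t-\theta_{t_0}|+\sqrt{\eta J}\big).$$

Thus (3) is a perturbed power iteration.

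With probability $1-O(J\eta^{1/4})$, every draw has a component of size at least $a=\eta^{1/4}$ along a top eigenvector of its matrix $K_0$. We work on this event. Let $\kappa$ and $m=O_\varepsilon(J)$ be as in Lemma A.3. During the first $m$ steps of the block, $|\theta_t-\theta_{t_0}|\le C\eta m$, so $|\psi_t|\le\kappa a$ for small $\eta$.

Suppose that $t_1$ is the first time in the block with $|\psi_{t_1}|>\kappa$. For $t_0+m\le t<t_1$, Lemma A.3 gives

$$z_t^\top K_0z_t\ge\lambda(\theta_{t_0})-2\varepsilon,\qquad\nu_t=\delta|K_0z_t+\psi_t|\ge\delta\lambda_-/4.$$

By (8), $\sum_{t_0\le t<t_1}\omega_t^2=O_\varepsilon(J)$. The block has at most $\eta^{-2}/J$ steps, so Lemma A.2 and (8) give

$$|\theta_{t_1}-\theta_{t_0}|\le C/J+O_\varepsilon(\eta J)+C\sqrt{\eta J}=o(1).$$

This contradicts $|\psi_{t_1}|>\kappa$. The bounds therefore hold throughout the block.

Summing over blocks, $\sum_t\omega_t^2=O_\varepsilon(J^2)$. Moreover, $\varphi_{z_t}(y_t)\ge\lambda(y_t)-3\varepsilon$ at all but $O_\varepsilon(J^2)$ steps.

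If the top eigenvalue is simple along $\zeta$, shrink $\mathcal N$ so that the gap is uniform, and take $\varepsilon$ below one sixth of it. The vector produced by (3) at the end of a block then has a top component of size at least $1/2$. The next block needs no redraw.

**Step 3: Comparison with the flow.** Let $y,y'$ lie in a fixed compact subset of $\Gamma$. Then $|(I-P(y))(y'-y)|\le C|y'-y|^2$. For every unit $z$, Taylor's theorem gives

$$\lambda(y')\ge\varphi_z(y')\ge\varphi_z(y)+P(y)\nabla\varphi_z(y)\cdot(y'-y)-C|y'-y|^2.$$

Apply this with $y'=\zeta(s)$. Then apply it with the two points exchanged, for the maximizers at $\zeta(s)$, and average according to (2). Adding the two inequalities gives, for almost every $s$,

$$\big(-P(y)\nabla\varphi_z(y)-\dot\zeta\big)\cdot(y-\zeta)\le\lambda(y)-\varphi_z(y)+C|y-\zeta|^2.\tag{9}$$

Let $\sigma=\eta^2\delta^2/2$ and $b_j=|y_{2j}-\zeta(j\sigma)|^2$. Combine Lemma A.2 with (9), integrated over $[j\sigma,(j+1)\sigma]$. Since $\dot\zeta$ is bounded,

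$$b_{j+1}\le(1+C\sigma)b_j+2\sigma\big(\lambda(y_{2j})-\varphi_{z_{2j}}(y_{2j})\big)+C(\eta\omega_{2j}^2+\eta^3).$$

By Step 2 and Grönwall's inequality, $\max_jb_j\le C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, this and (8) rule out an exit from the neighborhood. Odd iterates are within $O(\eta)$ of even ones. Letting $\varepsilon\to0$ proves the theorem. ∎

### A.4 Proof of Proposition 4.2

Duplicating a half gives normalized weights $1\pm\chi_i/3$. This is (1) with $\delta=1/3$, $\tau_i=1$ and $z=\pm\chi/\sqrt n$, for which $G^\top z=\pm u_\chi$.

As long as the signs alternate, Lemma A.1 gives $r_t=O(\sqrt\eta)$ and $\sum_t\omega_t^2=O(1)$. The loss change of example $i$ is then $\mp\frac\eta3\nabla\ell_i\cdot u_\chi+o(\eta)$. Stability holds uniformly near the curve, so the half that was not duplicated has the larger changes. The signs therefore alternate once more, and by induction they always do.

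By Lemma A.2, $(y_{2j})$ is an Euler scheme for $-P\nabla|u_\chi|^2$ with step $\eta^2/18$ and total error $O(\eta)$. Grönwall's inequality finishes the proof. ∎

### A.5 Helper Lemma

This is a version of the noisy power method (Hardt and Price, 2014).

**Lemma A.3.** Fix $0<\varepsilon<\lambda_-/4$. There are $\kappa\in(0,\varepsilon]$ and $m_0$, depending only on $\varepsilon$, $\lambda_\pm$ and $n$, with the following property.

Let $K_0\succeq0$ have top eigenvalue $\lambda_0\in[\lambda_-,\lambda_+]$. Let the unit vector $z_0$ have a component of size at least $a>0$ along a top eigenvector, and set

$$z_{t+1}=-\frac{K_0z_t+\psi_t}{|K_0z_t+\psi_t|},\qquad m=\lceil m_0\log(2/a)\rceil.$$

If $|\psi_t|\le\kappa a$ for $t<m$ and $|\psi_t|\le\kappa$ for $m\le t<T$, then $z_t^\top K_0z_t\ge\lambda_0-2\varepsilon$ for $m\le t\le T$.

*Proof.* By the pigeonhole principle, some interval $(\mu-\varepsilon/n,\mu)$ with $\mu\in(\lambda_0-\varepsilon,\lambda_0]$ contains no eigenvalue. Let $V$ be the span of the eigenvectors with eigenvalue at least $\mu$. Let $x_t$ be the tangent of the angle between $z_t$ and $V$, so that $x_0\le1/a$.

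Put $c=\varepsilon/(2n\lambda_+)$ and $\varepsilon'=\frac12\sqrt{\varepsilon/\lambda_+}$. The component of $z_t$ in $V$ has norm at least $1/(1+x_t)$. Hence, for small $\kappa$, the condition $|\psi_t|(1+x_t)\le2\kappa$ implies

$$x_{t+1}\le\frac{(\mu-\varepsilon/n)x_t+2\kappa}{\mu-2\kappa}\le(1-c)x_t+c\varepsilon'.$$

By induction, $x_t\le1/a$ and the condition holds for $t<m$. For large $m_0$ we obtain $x_m\le2\varepsilon'\le1$. A second induction preserves this bound up to time $T$. Finally, $z_t^\top K_0z_t\ge\mu(1-x_t^2)\ge\lambda_0-2\varepsilon$. ∎

## B Proofs of Lemma 3.2 and Theorem 4.3

### B.1 Proof of Lemma 3.2

**(a)** By the constant rank theorem, $\Gamma$ is a manifold whose tangent space is the kernel of the Jacobian of the conditionals. The function $L-L_*$ is an average of Kullback–Leibler divergences, so its Hessian on $\Gamma$ has the same kernel. Each $\ell_i$ depends only on the conditionals, and is therefore constant on $\Gamma$. Differentiating $\sum_yp_\theta(y\mid x)=1$ twice gives $\nabla^2L=\sum_ip_i\nabla\ell_i\nabla\ell_i^\top=F$ on $\Gamma$.

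**(b)** Since $\hat A$ is invertible, the vectors $v_ak_a$ span $\mathbb R^d$ on $\Gamma$. Varying the queries then shows that $A$ is a submersion there. Let $f_i=\langle A(\theta),Z_i\rangle$. The normal equations give

$$L-L_*=\tfrac12\sum_ip_i\langle A(\theta)-\hat A,Z_i\rangle^2.$$

So Assumption 3.1 holds, and $\nabla^2L=\sum_ip_i\nabla f_i\nabla f_i^\top$ on $\Gamma$. There we also have $\nabla\ell_i=\pm\sqrt{\tau_i}\nabla f_i$, so this matrix equals $F$. ∎

### B.2 Proof of Theorem 4.3

Write the input matrix as $X=\mu\mathbf 1\mathbf 1^\top+W$, with $W$ standard Gaussian. It has full row rank almost surely. Let $U$ be the support of $\beta_*$. With the stated probability, three events hold.

- Every column of $W$ has norm at most $2\sqrt M$.
- Every $b\in\ker X$ satisfies $\|b_U\|_1\le\frac13\|b_{U^c}\|_1$. Indeed, $\ker X$ lies in the kernel of the $(M-1)\times d$ standard Gaussian matrix obtained by projecting out $\mathbf 1\in\mathbb R^M$. Such a matrix has this null space property with probability $1-Ce^{-cM}$ when $M\ge Ck\log d$ (Foucart and Rauhut, 2013, Chapter 9).
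- The distance from $\beta_*$ to the row space of $X$ is at least $0.9$. The row space lies in the sum of $\operatorname{span}(\mathbf 1)$ and a uniformly random $M$-dimensional subspace of $\mathbf 1^\perp$. The squared projection of $\beta_*$ onto this sum is at most $k/d+2M/(d-1)$ with probability $1-e^{-cM}$.

**Step 1: Gradient flow fails.** Under any weights, $\log\theta^+=-\log\theta^-$ stays in the row space of $X$, as in Woodworth et al. (2020). Hence so does $2\operatorname{arsinh}(\beta/2)=4\log\theta^+$. This vector is within $|\beta|^3/24$ of $\beta$.

If $|\beta-\beta_*|\le1/2$, then $\beta_*$ is within $1/2+1.5^3/24<0.9$ of the row space, a contradiction. The excess test loss is at least $|\beta-\beta_*|^2/2>1/8$.

**Step 2: Theorem 4.1 applies.** Let $\xi\in\mathbb R^{2d}$ be the coordinatewise square of $\theta$, and let $Y=[X,-X]$. Put

$$\Gamma=\{\theta>0:\ Y\xi=X\beta_*\}.$$

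We have $L=\frac12+\frac1{2M}|Y\xi-X\beta_*|^2$, and all residuals on $\Gamma$ equal $\pm1$. So Assumption 3.1 holds and $F=\nabla^2L\ne0$ on $\Gamma$.

For any $\xi^\circ\ge0$ with $Y\xi^\circ=X\beta_*$, define $V_{\xi^\circ}=\sum_j(\xi_j-\xi_j^\circ\log\xi_j)$. Along unweighted gradient flow, its derivative is $-\frac4M|Y\xi-X\beta_*|^2$. Choosing $\xi^\circ>0$ confines $\xi$ to a compact subset of the open orthant. There $Y\operatorname{diag}(\xi)Y^\top$ is uniformly positive definite, so $Y\xi-X\beta_*$ decays exponentially. Gradient flow thus converges to a point of $\Gamma$, and the warm-up applies.

**Step 3: The sharpness flow exists for all time.** On $\Gamma$, each $\varphi_z$ has the form $c(u)\cdot\xi$, where

$$c(u)_j=c(u)_{j+d}=\tfrac4M(X_j\cdot u)^2.$$

Here $X_j$ is the $j$-th column of $X$, and $u_l$ is $1/\sqrt2$ times the difference of the two entries of $z$ belonging to input $l$. Thus $\lambda=R(\xi):=\max_{|u|\le1}c(u)\cdot\xi$.

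The normal space of $\Gamma$ consists of the vectors $\theta\circ Y^\top\nu$. So (2) becomes

$$\dot\xi=-4\,\xi\circ(c-Y^\top\nu),\qquad\nu=(Y\operatorname{diag}(\xi)Y^\top)^{-1}Y\operatorname{diag}(\xi)\,c,$$

where $c$ is a convex combination of maximizing vectors $c(u)$.

For $Y$ of full row rank, the matrices $(YDY^\top)^{-1}YD$ are uniformly bounded over positive diagonal $D$ (Stewart, 1989). Hence $\log\xi$ has bounded derivative, and the flow exists in $\Gamma$ for all time.

**Step 4: The flow recovers $\beta_*$.** Let $\xi_*$ consist of the positive and negative parts of $\beta_*$. Since $Y(\xi-\xi_*)=0$,

$$\dot V_{\xi_*}=-4\,c\cdot(\xi-\xi_*)\le-4\big(R(\xi)-R(\xi_*)\big).\tag{10}$$

Let $u_*$ attain $R(\xi_*)$, and put $u_0=\mathbf 1/\sqrt M$. For $|u|\le1$, the number $|X_j\cdot u|/\sqrt M$ is within $2$ of $\mu|u\cdot u_0|$. Comparing $u_*$ with $u_0$ gives $\mu|u_*\cdot u_0|+2\ge\mu-2$. Therefore

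$$\mu-6\le|X_j\cdot u_*|/\sqrt M\le\mu+2\qquad\text{for all }j.$$

As $\mu\ge30$, all entries of $c(u_*)$ lie in $[c_0,2c_0]$, where $c_0=4(\mu-6)^2$. With $b=\beta-\beta_*\in\ker X$, we obtain

$$R(\xi)-R(\xi_*)\ge c(u_*)\cdot(\xi-\xi_*)\ge c_0\big(\|b_{U^c}\|_1-2\|b_U\|_1\big)\ge\tfrac{c_0}4\|b\|_1.$$

The function $V_{\xi_*}$ is bounded below and has bounded sublevel sets. By (10), $\xi$ is bounded and $\int_0^\infty\|b\|_1\,ds<\infty$. Since $b$ is Lipschitz in $s$, it tends to zero. Choose $S$ at which the excess test loss is below $\varepsilon/2$, and apply Theorem 4.1. ∎

## C Proof of Theorem 4.4

Every weighted gradient is orthogonal to $\Omega\theta_t$. Hence $\mathcal I(\theta_{t+1})-\mathcal I(\theta_t)=\eta^2d_t^\top\Omega d_t$, and

$$|\mathcal I(\theta_T)-\mathcal I(\theta_0)|\le\eta^2\sum_{t<T}|d_t|^2.$$

**(a)** Since $|d_t-g_t|^2\le\delta^2\bar\lambda$, we have $2g_t\cdot d_t\ge|d_t|^2-\delta^2\bar\lambda$. Smoothness gives $L(\theta_{t+1})\le L(\theta_t)-\eta g_t\cdot d_t+\frac12B\eta^2|d_t|^2$. Together these give

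$$(1-\eta B)|d_t|^2\le\delta^2\bar\lambda+\tfrac2\eta\big(L(\theta_t)-L(\theta_{t+1})\big).$$

Summing over $t$ proves (a).

**(b)** Within one stage, the weighted loss lies in $[0,\bar\ell]$ and falls by at least $\eta|d_t|^2/2$ per step. Each stage therefore contributes at most $2\eta\bar\ell$.

**(c)** At $y_t=\pi(\theta_t)$, we have $\nabla\ell_i=0$ and $\nabla^2\ell_i\succeq0$. So $|d_t|\le Cr_t$, and for small $r_t$,

$$d_t\cdot(\theta_t-y_t)\ge\tfrac1R(\theta_t-y_t)^\top\nabla^2L(y_t)(\theta_t-y_t)-Cr_t^3\ge cr_t^2.$$

For small $\eta$, this gives $r_{t+1}^2\le|\theta_{t+1}-y_t|^2\le(1-c\eta)r_t^2$. Hence $\sum_t\eta|d_t|\le Cr_0$. For small $r_0$, this also keeps the iterates in the neighborhood where the estimates hold. ∎

**The warm-up.** Suppose that gradient flow converges to $\zeta(0)\in\Gamma$. By convergence of the Euler scheme on bounded intervals, GD comes within any fixed $\varepsilon$ of $\zeta(0)$ in $O_\varepsilon(1/\eta)$ steps. Now apply the proof of (c) with the single loss $L$. The remaining path has length $O(\varepsilon)$, and $r_t^2$ contracts by $1-c\eta$ per step. After $\lceil\eta^{-3/2}\rceil$ steps, the initial condition of Theorem 4.1 holds.

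**Proof of (4).** Let $f=z\cdot h$. Differentiating $\nabla f\cdot\Omega\theta=0$ gives $\nabla^2f\,\Omega\theta=-\Omega\nabla f$. Hence $\nabla\varphi_z\cdot\Omega\theta=-2\nabla f^\top\Omega\nabla f$. For a maximizing $z$, we have $\nabla f=\sqrt\lambda\,e$, where $e$ is a unit top eigenvector of $F$.

The same identity for $L$ gives $\nabla^2L\,\Omega\zeta=0$, so $\Omega\zeta$ is tangent to $\Gamma$. Substituting (2) into $\frac d{ds}\mathcal I=2\,\Omega\zeta\cdot\dot\zeta$ proves (4). ∎

## D Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Define the smooth function

$$z^*(\theta)=-\tfrac\alpha\delta\,G(I+\alpha F)^{-1}\nabla L.$$

It satisfies $\nabla L+\delta G^\top z^*=(I+\alpha F)^{-1}\nabla L$. By hypothesis, $|z^*|\le1$ and $\gamma(1+\alpha\lambda)\le1$ on a compact neighborhood of the curve.

In that neighborhood, substitute $h(\theta_{t+1})-h(\theta_t)=-\eta G_td_t+O(\eta^2)$ into (5). This gives

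$$z_{t+1}=\Pi\Big(z^*(\theta_t)+\big((1-\gamma)I-\gamma\alpha G_tG_t^\top\big)\big(z_t-z^*(\theta_t)\big)+O(\eta)\Big).$$

The matrix has eigenvalues in $[0,1-\gamma]$. The projection $\Pi$ is nonexpansive and fixes $z^*$, so

$$|z_{t+1}-z^*(\theta_{t+1})|\le(1-\gamma)|z_t-z^*(\theta_t)|+C\eta.$$

Therefore $\sum_{t\le S/\eta}|z_t-z^*(\theta_t)|=O(1)$. So (1) is an Euler scheme for (6) with total perturbation $O(\eta)$. Grönwall's inequality gives the claim and rules out an exit from the neighborhood. ∎

*Proof of Corollary 5.2.* The linearization of (6) is $-(I+\alpha\nabla^2L)^{-1}\nabla^2L$. Mode $j$ thus decays at rate $\lambda_j/(1+\alpha\lambda_j)$, which gives $t_j=1/\lambda_j+\alpha$.

The normalized times form a convex combination of those at $\alpha=0$ and the uniform distribution. The weight on the uniform distribution is $m\alpha/(m\alpha+\sum_j\lambda_j^{-1})$, which increases from $0$ to $1$. Entropy is strictly concave and is maximized by the uniform distribution, so it increases strictly along this segment. ∎
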